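\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pto}{\overset{p}{\to}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}

\title{A Short Consistency Proof for the Censored Quantile Regression Forest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The censored quantile regression forest of Li and Bradic estimates a conditional quantile from randomly censored data. Its published consistency proof rests on the asymptotic theories of quantile forests and of generalized random forests. We give a short direct proof for both kinds of forest. It uses the Glivenko--Cantelli theorem, two second-moment calculations and monotonicity. For quantile forests, the earlier argument tacitly requires that the splits ignore the responses. One further paragraph removes this requirement when the leaf size grows faster than $\log\log n$. An example shows that it cannot be removed when the leaf size is $o(\log\log n)$.
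\end{abstract}

\section{Introduction}

When a survival time $T$ is censored by a variable $C$, only $Y=\min(T,C)$ and $\delta=\ind(T\le C)$ are recorded, and a quantile forest fitted to $Y$ estimates the wrong quantile. \citet{li} correct this with an estimating equation that combines forest weights with an estimate of the censoring distribution. Their main theorem says that the resulting estimator is consistent at every test point.

The difficulty in that theorem is to show that forest weights estimate the conditional law of $Y$. Li and Bradic import this fact from \citet[Theorem 1]{meinshausen} and \citet[Theorem 3]{athey}. In this paper we prove it directly, from two observations.
\begin{itemize}
\item To see that leaves shrink, it is enough to inspect a \emph{fixed} number of levels of a tree. Every node there holds a fixed fraction of the sample, so the ordinary Glivenko--Cantelli theorem applies. Nothing has to be known about small cells.
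\item To see that subsampling removes the noise, it is enough to compare \emph{two} trees. The noise of an observation used by the first tree is orthogonal to the second tree unless the second also sampled that observation, and this has probability $s/n$.
\end{itemize}
The proof needs no rate for the leaf diameter, no Hoeffding decomposition and no theory of $Z$-estimators. It also needs no continuity of the law of $Y$.

One point in the statement requires care. For quantile forests, Li and Bradic let the leaf size $m$ tend to infinity at any speed, and they do not say whether the splits may depend on the responses. The result they cite is proved as though the splits did not. Under that reading we prove their theorem in full. If arbitrary response-dependent splits are allowed, we prove it when $m/\log\log n\to\infty$, and we show that it is false when $m/\log\log n\to0$.

\subsection{Related Work}

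\citet{athey} treat general local estimating equations by means of the machinery of \citet{wagerathey}. They assume a twice differentiable expected score, which is more than Li and Bradic assume. \citet{elie} point out that the proof of \citet{meinshausen} treats the weights as nonrandom. They obtain almost sure consistency for response-dependent forests with leaves of size at least $\sqrt n(\log n)^\beta$, $\beta>1$. Concentration over all boxes, as in \citet{wagerwalther} and \citet{bps}, allows smaller leaves but costs a factor $\log n$. The closest elementary treatment is that of \citet{bladt}, who analyze honest regression trees as kernel smoothers. They work tree by tree, so their leaves must grow, and they derive shrinkage of the leaves from an additional coordinatewise balance condition. We need neither assumption for generalized forests. \citet{cattaneo} show that adaptive trees can fail pointwise because of very unbalanced splits; in our example every split is at a median.

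Several of our ingredients have a history. The separation of bias from noise for local averages goes back to \citet{stone}. Truncation at a fixed depth is used by \citet{sbv} for CART. The variance bound $s/n$ is that of \citet{hoeffding48} for $U$-statistics, and we prove directly the case we need. The small chance that a given observation is in a given subsample is also exploited by \citet{scornet} and \citet{bp}. Our count of boxes uses the potential nearest neighbors of \citet{lin}. The Beta description of median trees in our example is standard; see \citet{duroux}. The final passages to uniform convergence and to the minimizer are classical, and follow the same outline as in \citet{li}.

\section{Forest Weights}
\label{sec:weights}

Let $(X_i,T_i,C_i)$, $i\le n$, be independent copies of $(X,T,C)$, with $X\in[0,1]^p$. We observe $X_i$ and the \emph{response} $(Y_i,\delta_i)$. A test point $x\in[0,1]^p$ is fixed throughout. A \emph{box} is a product of $p$ intervals.

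A forest has $B$ trees, built by one rule from the data and from i.i.d.\ seeds $\theta_1,\dots,\theta_B$ that are independent of the data. Tree $b$ partitions $[0,1]^p$ by successive axis-parallel splits, and $R_b$ denotes its leaf containing $x$. The seed selects a set $I_b\subset\{1,\dots,n\}$ of observations to be averaged. Put $N_b=\#\{i\in I_b:X_i\in R_b\}$, which is required to be positive, and
\[
w_{bi}=\frac{\ind(i\in I_b,\ X_i\in R_b)}{N_b},\qquad w_i=\frac1B\sum_{b=1}^Bw_{bi}.
\]
We allow $B=\infty$, in which case $w_i=\E[w_{1i}\mid\text{data}]$. The \emph{size} of a node is counted in a sample of $\nu$ points, also selected by the seed. This may be the full data, a subsample or a bootstrap resample. A tree is \emph{honest} if, for each value of its seed, its partition does not depend on the responses indexed by $I_b$.

\paragraph{Quantile Forests}
Here $I_b=\{1,\dots,n\}$. Such a forest is honest when its splits use only the covariates and the seed.

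\paragraph{Generalized Random Forests}
Here the seed selects a uniformly random set $J_b$ of $s$ indices. The tree uses only the observations in $J_b$, and $I_b\subset J_b$. In the usual honest construction, $I_b$ is half of $J_b$ and the responses of the other half guide the splits. Sizes may be counted in either half or in all of $J_b$.

\section{Censored Quantile Regression Forest}

Fix $\tau\in(0,1)$ and $r>0$. Write
\[
F(q)=\PP(Y\le q\mid x),\qquad G(q)=\PP(C>q\mid x),\qquad F_n(q)=\sum_{i=1}^nw_i\ind(Y_i\le q).
\]
Given an estimator $\hat G$ of $G$, the score of \citet{li} and its population version are
\[
S_n(q)=(1-\tau)\hat G(q)-\{1-F_n(q)\},\qquad S(q)=(1-\tau)G(q)-\{1-F(q)\}.
\]
The estimator $q_n$ is any minimizer of $|S_n|$ over $[-r,r]$. A minimizer up to an error $o_p(1)$ serves equally well, so it does not matter whether the minimum is attained.

\section{Theoretical Developments}

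This section states the conditions and the results. The proofs are in the Appendix.

\subsection{Consistency}

As in \citet{li}, $X$ has a density on $[0,1]^p$ lying between $1/\kappa$ and $\kappa$, for some constant $\kappa\ge1$.

\begin{condition}[Lipschitz in $x$]\label{c:lip}
For some $L$, we have $|\PP(Y\le y\mid z)-\PP(Y\le y\mid z')|\le L\|z-z'\|_1$ for all $y\in\mathbb R$ and $z,z'\in[0,1]^p$.
\end{condition}

\begin{condition}[Identification]\label{c:id}
Given $X=x$, the variables $T$ and $C$ are independent and have strictly increasing distribution functions.
\end{condition}

\begin{condition}[Tree splitting]\label{c:tree}
There are constants $\gamma,\pi>0$ with the following properties. Each child has at least $\gamma$ times the size of its parent. Each split on the path to $x$ uses any given coordinate with probability at least $\pi$, conditionally on the coordinates used before. Moreover $\nu\to\infty$, and the leaf sizes are bounded by a deterministic sequence that is $o(\nu)$. Finally, one of the following holds.
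\begin{itemize}
\item[(a)] \emph{Quantile forest.} The trees are honest and $N_b\ge m$, where $m\to\infty$.
\item[(b)] \emph{Generalized forest.} The trees are honest, $s\to\infty$, $s/n\to0$, and $B\to\infty$ or $B=\infty$.
\item[(c)] \emph{Quantile forest with response-dependent splits.} $N_b\ge m$, where $m/\log\log n\to\infty$.
\end{itemize}
\end{condition}

Cases (a) and (b) are the two cases of Li and Bradic, with the conventions of the results they cite written out. In (a), the bound $o(\nu)$ is their condition $m/n\to0$, and honesty is the tacit requirement discussed in the Introduction. For (b), the framework of \citet{wagerathey}, on which \citet{athey} build, has leaves of bounded size and $B=\infty$. We ask for less. Something of the kind is necessary, since an unsplit tree ignores $x$, and a single tree with one-point leaves averages a single observation. In (a) and (c) the number of trees is arbitrary.

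\begin{condition}[Censoring variable]\label{c:cens}
$\sup_{|q|\le r}|\hat G(q)-G(q)|\pto0$.
\end{condition}

The estimator $\hat G$ may depend on the data and on the forest in any way. The first result concerns the score.

\begin{theorem}\label{t:score}
Under Conditions \ref{c:lip}, \ref{c:tree} and \ref{c:cens}, $\Delta_n:=\sup_{|q|\le r}|S_n(q)-S(q)|\pto0$.
\end{theorem}

The second is the main theorem of \citet{li}.

\begin{theorem}\label{t:main}
Assume Conditions \ref{c:lip}--\ref{c:cens}, and let $q^*\in[-r,r]$ satisfy $S(q^*)=0$. Then $\PP(T\le q^*\mid x)=\tau$ and $q_n\pto q^*$.
\end{theorem}

\subsection{Necessity of a Growth Rate}

The last result plays no part in the proof of Theorem \ref{t:main}. It shows that honesty cannot be deleted from (a), and that $\log\log n$ is the right order in (c).

\begin{theorem}\label{t:example}
Let $X$ be uniform on $[0,1]^2$, and let $T$ and $C$ be standard normal, with $X,T,C$ independent. Take $x=(0,0)$, $\tau=1/2$, $r=1$ and $\hat G=G$, so that Conditions \ref{c:lip}, \ref{c:id} and \ref{c:cens} hold and $q^*=0$. Suppose that $m\to\infty$ and $m=o(\log\log n)$. Then, for any $B=B_n$, there is a quantile forest with response-dependent splits, $\gamma=1/3$, $\pi=1/10$ and all leaf sizes in $[m,2m-1]$, for which $q_n\pto-1$.
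\end{theorem}

\section{Discussion}

Consistency of the censored quantile regression forest comes down to two facts: the leaf at $x$ shrinks, and the weighted noise averages out. Censoring enters only through Condition \ref{c:cens} and the factorization \eqref{e:factor} below. The proof is short partly because it seeks no rate of convergence, and it does not give the asymptotic normality that \citet{athey} obtain in their setting. The splitting rule in Theorem \ref{t:example} is built to fail. It shows that balance, random split directions and $m\to\infty$ are insufficient by themselves. It does not decide whether a particular criterion, such as that of CART, is consistent when $m=O(\log\log n)$.

\appendix
\section{Proofs}

We use two textbook facts, the second only in case (c).
\begin{itemize}
\item \emph{Glivenko--Cantelli for boxes} \citep{vc}. If $\mu_\nu$ is the empirical law of $\nu$ independent draws from a law $\mu$ on $\mathbb R^p$, then $\sup_{A\text{ box}}|\mu_\nu(A)-\mu(A)|\pto0$ as $\nu\to\infty$, uniformly in $\mu$. Applied twice, this gives the same conclusion for a bootstrap resample.
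\item \emph{Hoeffding's inequality} \citep{hoeffding63}. The average of $k$ independent centered variables, each confined to an interval of length one, exceeds $\eta$ in absolute value with probability at most $2e^{-2k\eta^2}$.
\end{itemize}

\subsection{Proof of Theorem \ref{t:score}}

Let $H$ be a half-line $(-\infty,q]$ or $(-\infty,q)$. By Condition \ref{c:lip}, and a limit in the open case, $g(z)=\PP(Y\in H\mid z)$ is $L$-Lipschitz. Put
\[
\varepsilon_i=\ind(Y_i\in H)-g(X_i),\qquad \xi_b=\sum_iw_{bi}\varepsilon_i,\qquad \xi=\sum_iw_i\varepsilon_i .
\]
All of these lie in $[-1,1]$, and $\E|\xi|\le\E|\xi_1|$. The weights of tree $b$ sum to one and are carried by $R_b$. Hence, with the diameter taken in $\ell_1$,
\begin{equation}\label{e:split}
\E\Big|\sum_iw_i\ind(Y_i\in H)-g(x)\Big|\le L\,\E\diam R_1+\E|\xi| .
\end{equation}

\paragraph{Step 1: $\E\diam R_1\to0$.}
Fix $k$. Let $\mu$ be the law of $X$, and let $\mu_\nu$ be the empirical law of the sample in which sizes are counted. Every node $A$ of depth at most $k$ has $\mu_\nu(A)\ge\gamma^k$, so for large $n$ none of them is a leaf. With probability tending to one, $|\mu_\nu-\mu|\le\gamma^k/2$ on all boxes. On that event $\frac12\le\mu(A)/\mu_\nu(A)\le\frac32$ for all these nodes. So if $A'$ is one of them and $A$ is its parent, then
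\[
\frac{\vol A'}{\vol A}\ge\frac{\mu(A')}{\kappa^2\mu(A)}\ge\frac{\gamma}{3\kappa^2}=:c .
\]
Apply this to the child that does not contain $x$: each of the first $k$ splits on the path to $x$ removes at least a fraction $c$ of the side it cuts. If $k_j$ of these splits use coordinate $j$, the $j$th side of $R_1$ is therefore at most $(1-c)^{k_j}$ on the event above, and it is at most $1$ always. Conditioning on one split after another gives $\E(1-c)^{k_j}\le(1-c\pi)^k$. Thus $\limsup_n\E\diam R_1\le p(1-c\pi)^k$, and $k$ is arbitrary.

\paragraph{Step 2: $\E|\xi|\to0$.}
\emph{Case (a).} Given the seed and the covariates, the weights $w_{1i}$ are fixed and the $\varepsilon_i$ are independent and centered. Hence $\E\xi_1^2\le\E\sum_iw_{1i}^2\le1/m$.

\medskip\noindent
\emph{Case (b).} By honesty, $w_{1i}$ does not depend on the $i$th response. Neither does $\xi_2\ind(i\notin J_2)$. Since $\varepsilon_i$ is centered given the seeds, $X_i$ and the other observations, $\E[w_{1i}\varepsilon_i\xi_2\ind(i\notin J_2)]=0$. The set $J_2$ is independent of $w_{1i}$, so
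\[
\E\xi_1\xi_2=\sum_i\E[w_{1i}\varepsilon_i\xi_2\ind(i\in J_2)]\le\sum_i\E[w_{1i}]\,\PP(i\in J_2)=\frac sn .
\]
Expanding the square gives $\E\xi^2\le1/B+s/n$. (When $B=\infty$, $\E\xi^2=\E\xi_1\xi_2$.)

\medskip\noindent
\emph{Case (c).} We take a union bound over the possible contents of the leaf. Let $v_i\ge1$ be the number of sample points in the closed box with opposite corners $x$ and $X_i$, and put $\Lambda=\sum_i1/v_i$. Given $X_i$, the count $v_i-1$ is binomial with parameters $n-1$ and $u\ge\kappa^{-1}\prod_j|X_{ij}-x_j|$. Hence $\E[n/v_i\mid X_i]=\{1-(1-u)^n\}/u\le\min(n,1/u)$, and
\[
\E\Lambda\le\kappa^2\prod_{j=1}^p\int_0^1\min\big(n,|t-x_j|^{-1}\big)\,dt\le\kappa^2(2+2\log n)^p .
\]
Suppose a box contains $x$ and exactly $k$ sample points. Each of these points has $v_i\le k$, and at most $k\Lambda$ indices have that property. The $k$ points are determined by their bounding box, hence by a list of $2p$ of them. So at most $(k\Lambda)^{2p}$ sets of $k$ points can arise, and the covariates determine which ones. For $\eta>0$, Hoeffding's inequality gives
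\[
\PP(|\xi_1|>\eta\mid X_1,\dots,X_n)\le2\sum_{k\ge m}(k\Lambda)^{2p}e^{-2k\eta^2}=O_p\big((\log n)^{2p^2}e^{-m\eta^2}\big)=o_p(1).
\]
By bounded convergence, $\E|\xi_1|\to0$.

\paragraph{Step 3: uniformity in $q$.}
By \eqref{e:split} and Steps 1 and 2, $F_n(q)\pto F(q)$ and $F_n(q-)\pto F(q-)$ for every $q$. Fix $k\ge2$, and choose $t_1\le\dots\le t_{k-1}$ with $F(t_j-)\le j/k\le F(t_j)$. Since $F_n$ and $F$ are distribution functions,
\[
\sup_q|F_n(q)-F(q)|\le\frac1k+\max_j\max\big\{|F_n(t_j)-F(t_j)|,\ |F_n(t_j-)-F(t_j-)|\big\}=\frac1k+o_p(1).
\]
So $\sup_q|F_n(q)-F(q)|\pto0$. As $S_n-S=(1-\tau)(\hat G-G)+(F_n-F)$, Condition \ref{c:cens} completes the proof. \qed

\subsection{Proof of Theorem \ref{t:main}}

Write $F_T(q)=\PP(T\le q\mid x)$. By Condition \ref{c:id}, $1-F=(1-F_T)G$, so
\begin{equation}\label{e:factor}
S(q)=G(q)\{F_T(q)-\tau\}.
\end{equation}
The function $G$ is nonnegative and strictly decreasing, hence positive. Therefore $F_T(q^*)=\tau$. By \eqref{e:factor}, the definition of $q_n$ and Theorem \ref{t:score},
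\[
G(r)\,|F_T(q_n)-\tau|\le|S(q_n)|\le|S_n(q_n)|+\Delta_n\le|S_n(q^*)|+\Delta_n\le2\Delta_n\pto0 .
\]
An approximate minimizer only adds $o_p(1)$ to this bound. Finally, $|q_n-q^*|\ge\eta$ implies
\[
|F_T(q_n)-\tau|\ge\min\{F_T(q^*+\eta)-\tau,\ \tau-F_T(q^*-\eta)\},
\]
which is a positive constant because $F_T$ is strictly increasing. Hence $q_n\pto q^*$. \qed

\section{The Counterexample}

\subsection{Proof of Theorem \ref{t:example}}

There are many almost disjoint small boxes with a corner at the origin, and one of them contains only large responses. We steer every tree into that box. Throughout, $n$ is large and sizes are counted in the full sample.

\paragraph{Steering a tree.}
For $1\le t\le n^{0.1}$, define the \emph{$t$-tree} as follows. The \emph{scaled sides} of a node with sides $(l_1,l_2)$ are $(tl_1,l_2/t)$. A node with $N<2m$ points is a leaf. Otherwise a fresh coin selects the longer scaled side with probability $0.9$ and the other side with probability $0.1$, ties being broken in a fixed way. The node is cut at the $(\lfloor N/2\rfloor+1)$th smallest value of the selected coordinate, and the point on the cut goes to the upper child. This tree has $\gamma=1/3$, $\pi=1/10$ and leaf sizes in $[m,2m-1]$.

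The node at depth $k$ that contains the origin holds $n_k=\lfloor n/2^k\rfloor$ points. Given the earlier cuts and coins on its path, these are independent and uniform in the node. The next cut therefore multiplies the selected side by a variable $\beta_k\sim\mathrm{Beta}(n_{k+1}+1,\,n_k-n_{k+1})$, independent of that history and of the new coin. We have $\E\beta_k=(n_{k+1}+1)/(n_k+1)$, and $\E\beta_k^2\le0.3$ because $n_k\ge2m$ is large. So the area $a_k$ of the node satisfies $\E a_k=(n_k+1)/(n+1)\le2^{1-k}$.

Let $u_k$ be the longer scaled side. The square of the shorter one is at most $a_k$. If the longer side is cut, then $u_{k+1}^2\le\beta_k^2u_k^2+a_k$, and otherwise $u_{k+1}=u_k$. Hence
\[
\E u_{k+1}^2\le0.4\,\E u_k^2+2^{1-k},\qquad\text{and by induction}\qquad 2^k\,\E u_k^2\le0.8^kt^2+20 .
\]
The leaf at the origin has a deterministic depth $d$ with $2^{-d}<2m/n$. Since $0.8^dt^2\le(2m/n)^{0.3}n^{0.2}\le1$,
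\begin{equation}\label{e:steer}
\E u_d^2\le42\,m/n .
\end{equation}

\paragraph{The candidate boxes.}
Put $M=\lceil\sqrt{m\log\log n}\,\rceil$, so that $m=o(M)$ and $M=o(\log\log n)$. Define $h>0$ by $nh^2=\sqrt{mM}$. For $1\le\ell\le K=\lfloor\sqrt{\log n}\rfloor$, let
\[
t_\ell=(\log n)^\ell\le n^{0.1},\qquad Q_\ell=[0,h/t_\ell]\times[0,ht_\ell].
\]
Each $Q_\ell$ has area $h^2$, and any two overlap in area at most $h^2/\log n$. Call $\ell$ \emph{good} if $Q_\ell$ holds at most $M$ sample points and none of them lies in another $Q_{\ell'}$. Let $E_\ell$ be the event that $\ell$ is good and that the leaf at the origin of the $t_\ell$-tree with seed $\theta_1$ lies in $Q_\ell$. The latter holds when $u_d\le h$. Three applications of Markov's inequality, the last with \eqref{e:steer}, give
\begin{equation}\label{e:good}
\max_\ell\PP(E_\ell^c)\le\frac{nh^2}{M}+\frac{Knh^2}{\log n}+\frac{42\,m}{nh^2}\le43\sqrt{\frac mM}+\frac{M}{\sqrt{\log n}}\to0 .
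\end{equation}

\paragraph{Choosing the box.}
Using the covariates only, choose disjoint index sets $D_1,\dots,D_K$ of size exactly $M$, with $D_\ell\supset\{i:X_i\in Q_\ell\}$ for every good $\ell$. This is possible because $KM\le n$. Let $\ell^*$ be the first $\ell$ such that $Y_i>1$ for all $i\in D_\ell$, and let $\ell^*=1$ if there is none. Given the covariates, these $K$ trials are independent, each with success probability $\rho^M$, where $\rho=\PP(Y>1)>0$. Consequently $\ell^*$ is independent of the covariates and the seeds. Moreover, some trial succeeds with probability tending to one, since $K\rho^M=(\log n)^{1/2-o(1)}\to\infty$.

Grow every tree of the forest as a $t_{\ell^*}$-tree, each with its own coins. The coins are independent of $\ell^*$, so $\pi=1/10$ still holds. Each $E_\ell$ depends only on the covariates and $\theta_1$, so \eqref{e:good} gives $\PP(E_{\ell^*})\to1$. With probability tending to one, then, every observation in $R_1$ has $Y_i>1$. It follows that
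\[
\E F_n(1)=\E\sum_iw_{1i}\ind(Y_i\le1)\to0 .
\]
Therefore $|S_n(q)|\pto1-G(q)/2$ uniformly on $[-1,1]$. This limit is strictly increasing in $q$, so $q_n\pto-1$. \qed

\end{document}
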